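\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\eff}{\mathit{eff}}

\title{A Short Correctness Proof for Stubborn Action Core\\ Reduction in SAS+ Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial order based reduction lets a planner ignore some of the actions that are applicable in a state. Xu, Chen, Lu and Huang proposed such a reduction for SAS+ tasks, the stubborn action core (SAC) algorithm. We read it, as their proof requires, as closing a landmark action set under a support rule and a conflict rule jointly. Their main result is that this gives a stubborn set, and that expanding a stubborn set in every state preserves a permutation of every plan.

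We give a short, self-contained proof of both statements. The simplification lies in the first, which we check one state variable at a time. This removes the macro actions, the commutativity criterion and the induction over the action support graph, and it works under weaker closure conditions. For the second statement we use the classical exchange argument in a compact form.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A planner that searches a state space can spend much of its time trying the same actions in different orders. Partial order based reduction (POR) avoids some of this work by expanding only a subset of the actions in each state. Any rule for choosing the subset needs a proof that solutions survive.

Xu, Chen, Lu and Huang~\cite{Xu11} adapted Valmari's stubborn sets~\cite{Valmari91} to SAS+ planning and proposed the SAC algorithm. Their main result, the correctness of this reduction, answers two questions.

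1) Why is it safe to expand only a stubborn set in every state? Their Theorem~1 says that a permutation of every plan survives.

2) Why is the set computed by SAC stubborn? This is their Theorem~7, and most of the work lies here. Its proof compiles a path into a macro action, checks four conditions of a commutativity criterion (their Theorem~4), and uses an inductive lemma on action support graphs (their Lemma~3).

We prove both theorems from the definitions, with no auxiliary lemma. Our contribution is the proof of the second. Suppose that we want to move an action $b$ of the SAC set in front of a path of actions outside the set. A variable that $b$ does not assign is unaffected. If $b$ assigns $x=v$, then $v$ turns out to be the only value of $x$ that the path mentions, so assigning it early does no harm. For the first question the known argument is already short. We trim it and claim no new idea.

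Two points in~\cite{Xu11} need interpretation. We take plans to be nonempty, since otherwise no stubborn set exists at a goal state. We also take SAC to apply its two closure rules jointly. The original proof uses both, and Example~\ref{ex:both} shows that neither suffices alone.

Section~\ref{sec:background} fixes notation. Sections~\ref{sec:theory} and~\ref{sec:sac} answer the two questions. Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\begin{defn}
A \textbf{SAS+ task} has finitely many variables with finite domains, a finite set $\mathcal O$ of actions, an initial state and a goal. A \textbf{fact} is an assignment $x=v$. A \textbf{partial assignment} is a set of facts with at most one for each variable. A \textbf{state} $s$ has exactly one for each variable, written $x=s(x)$. The goal is a partial assignment, and a \textbf{goal state} is a state containing it. Each action $a$ has two partial assignments: it \textbf{requires} the facts of $\pre(a)$ and \textbf{assigns} those of $\eff(a)$. It is \textbf{applicable} in $s$ if $\pre(a)\subseteq s$.
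\end{defn}

\begin{defn}
Two partial assignments \textbf{conflict} if they give some variable different values.
\end{defn}

We write action sequences by juxtaposition. After a sequence is run from $s$, each variable $x$ has the last value assigned to it, or $s(x)$ if none was assigned. This defines the resulting state whether or not the preconditions hold.

\begin{defn}
A sequence is a \textbf{valid path} from $s$ if each of its actions is applicable in the state produced by the preceding ones. A \textbf{plan} from $s$ is a nonempty valid path from $s$ that ends in a goal state. A \textbf{landmark action set} at $s$ is a set containing an action of every plan from $s$.
\end{defn}

The set $\mathcal O$ is a landmark action set at every state, including goal states. If a goal fact is false in $s$, the actions that assign it form a landmark action set at $s$.

\section{Stubborn Set Reduction for Planning}
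\label{sec:theory}

We first recall Definition~11 of~\cite{Xu11}.

\begin{defn}[\textbf{Stubborn Set}]
A set $T\subseteq\mathcal O$ is \textbf{stubborn} at $s$ if the following hold.
\begin{itemize}
\item[A1)] Let $b\in T$, and let $u$ be a possibly empty sequence of actions outside $T$. If $ub$ is a prefix of a plan from $s$, then $bu$ is valid from $s$ and ends in the same state as $ub$.
\item[A2)] $T$ is a landmark action set at $s$.
\end{itemize}
\end{defn}

Given a set $T(s)$ for every state $s$, call a valid path \textbf{retained} if each of its actions belongs to $T(t)$, where $t$ is the state in which it is applied. These are the paths available to the reduced search. The next statement is Theorem~1 of~\cite{Xu11}, where the property is called action preservation.

\begin{theorem}\label{thm:preserve}
Suppose that $T(t)$ is stubborn at $t$ for every state $t$. Then every plan $p$ from a state $s$ has a permutation that is a retained plan from $s$ with the same final state.
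\end{theorem}

\begin{proof}
Among the permutations of $p$ that are valid from $s$ and end where $p$ does, choose one with a longest retained prefix $q$. Write it as $qr$, and let $t$ be the state after $q$. If $r$ is nonempty, it is a plan from $t$, so by A2 we have $r=ubw$, where $b$ is its first action in $T(t)$. By A1, $qbuw$ is also among those permutations, and it has the longer retained prefix $qb$. Hence $r$ is empty.
\end{proof}

\section{Correctness of the SAC Algorithm}
\label{sec:sac}

We now state the algorithm, isolate the two properties that we use, and prove that they give a stubborn set.

\subsection{The algorithm}

\begin{defn}[\textbf{SAC Algorithm}]\label{def:sac}
At a state $s$, let $E$ be a landmark action set, and apply the following rules to the actions $b\in E$ until neither adds anything.
\begin{itemize}
\item \textbf{Support.} If $b$ is not applicable in $s$, add every action $a$ with $\eff(a)\cap\pre(b)\neq\emptyset$.
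\item \textbf{Conflict.} If $b$ is applicable in $s$, add every $a$ such that $\eff(a)$ conflicts with $\eff(b)$. Also add every $a$ such that $\pre(a)\cap s\neq\emptyset$ and $\pre(a)$ conflicts with $\eff(b)$.
\end{itemize}
\end{defn}

In the terms of~\cite{Xu11}, the support rule generates the action core, and the conflict rule is the action closure step of Algorithm~1.

\begin{defn}[\textbf{Closed Set}]\label{def:closed}
A set $E\subseteq\mathcal O$ is \textbf{closed} at $s$ if every $b\in E$ satisfies the following.
\begin{itemize}
\item[C1)] If $b$ is not applicable in $s$, it requires a fact that is neither in $s$ nor assigned by an action outside $E$.
\item[C2)] If $b$ is applicable in $s$ and $a\notin E$, then $\eff(b)$ conflicts with neither $\eff(a)$ nor $\pre(a)\cap s$.
\end{itemize}
\end{defn}

The SAC set is closed. By the support rule, any fact of $\pre(b)\setminus s$ witnesses C1. The conflict rule gives C2, because $\pre(a)\cap s$ can conflict with $\eff(b)$ only if it is nonempty and $\pre(a)$ conflicts with $\eff(b)$.

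\subsection{Checking one variable at a time}

The following contains Theorem~7 of~\cite{Xu11}.

\begin{theorem}\label{thm:sac}
In a SAS+ task, every set $E$ that is closed at $s$ and contains a landmark action set at $s$ is stubborn at $s$. In particular, the SAC set of Definition~\ref{def:sac} is stubborn.
\end{theorem}

\begin{proof}
A2 holds because $E$ contains a landmark action set. For A1, let $ub$ be any valid path from $s$ with $b\in E$ and no action of $u$ in $E$. Each fact required along this path is in $s$ or is assigned by an action of $u$. By C1, therefore, $b$ is applicable in $s$, and C2 applies to it.

Fix a variable $x$. It remains to check that in $bu$ the requirements of $u$ on $x$ are met, and that $x$ ends with the same value as in $ub$.

If $b$ does not assign $x$, moving $b$ changes neither the values of $x$ seen by the actions of $u$ nor its final value.

Suppose that $b$ assigns $x=v$. By C2, the actions of $u$ assign no other value to $x$. So they can require only $v$ or $s(x)$, and by C2 again they do not require $s(x)$ unless it equals $v$. In $bu$, the variable $x$ has the value $v$ from the first action onward, which meets all these requirements. Both $bu$ and $ub$ end with $x=v$.
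\end{proof}

An implementation keeps only the subset $E'$ of actions of $E$ that are applicable in $s$. This set is stubborn too. The first paragraph of the proof shows that the first action of $E$ on any valid path from $s$ lies in $E'$. Thus a valid path meets $E$ exactly when it meets $E'$, and first does so at the same position, so A1 and A2 pass from $E$ to $E'$.

\begin{cor}\label{cor:sac}
If the SAC set of Definition~\ref{def:sac} is used in every state, then every plan has a permutation that is a retained plan. The reduction thus preserves completeness. It also preserves optimality for every preference that is invariant under permuting the actions of a plan.
\end{cor}

\begin{proof}
Combine Theorems~\ref{thm:preserve} and~\ref{thm:sac}.
\end{proof}

When the preference is a sum of nonnegative action costs, goal states need not be expanded: cutting a retained plan at its first goal state cannot increase its cost.

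\subsection{Two examples}

The proof is now complete, and the examples only explain our choices. Each has three binary variables $x,y,z$, all equal to $0$ in $s$. We write an action as $\langle\pre;\eff\rangle$.

Algorithm~2 of~\cite{Xu11} asks for the action core but calls the procedure for the action closure. The first example shows why we use both.

\begin{example}\label{ex:both}
Let the goal be $\{x=1,z=1\}$ and the actions be
\[
b=\langle x=0;\ x=1\rangle,\quad
c=\langle y=0;\ y=1\rangle,\quad
d=\langle x=0,y=1;\ z=1\rangle .
\]
Then $cdb$ is a plan and $\{b\}$ is a landmark action set. The support rule alone gives $\{b\}$, and the conflict rule alone gives $\{b,d\}$. In either case only $b$ is expanded, after which $d$ can never be applied and the goal is unreachable. The two rules together also add $c$.
\end{example}

The second example shows that Theorem~\ref{thm:sac} cannot be proved by swapping $b$ with one predecessor at a time through valid paths.

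\begin{example}\label{ex:swap}
Let the goal be $\{y=1,z=1\}$ and the actions be
\[
b=\langle x=0;\ y=1\rangle,\quad
c=\langle x=0;\ x=1\rangle,\quad
d=\langle x=1;\ x=0,z=1\rangle .
\]
From the landmark action set $\{b\}$, SAC returns $\{b\}$, since $b$ is applicable and no other action mentions $y$. Both $cdb$ and $bcd$ are shortest plans, but the intermediate order $cbd$ is not valid.
\end{example}

\section{Related Work}
\label{sec:related}

\subsection{Stubborn sets in model checking}

Moving the first stubborn action of a path to the front is Valmari's idea~\cite{Valmari91}, as is the use of separate closure rules for applicable and inapplicable actions. Neele, Valmari and Willemse~\cite[Theorem~3.3]{Neele21} give a modern account for paths to deadlocks. Our proof of Theorem~\ref{thm:preserve} is this argument with an extremal choice in place of the induction. Compared with the version in~\cite{Xu11}, it drops the base case and the case distinction on the first action.

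\subsection{The original proof for SAC}

The closest work is the proof of Theorem~7 in~\cite{Xu11}. We keep its first step, that the support rule makes $b$ applicable in $s$. That proof also defines the precondition and effect of a macro action for $u$, traces three kinds of conflict involving the macro action, and appeals to a separately proved criterion for commutativity. Our two cases for a single variable replace all of this. The inductive lemma on action cores is not needed either. Condition A2 passes to supersets, and the first step already supplies an applicable action.

Treating variables separately is standard in SAS+ planning~\cite{BN95} and underlies domain transition graphs. We claim only its use to shorten this proof.

\subsection{Later stubborn set methods in planning}

Wehrle and Helmert~\cite{WH12} related the POR methods of planning to those of verification. Strong stubborn sets for planning were developed further in~\cite{Alk12,WH14,Roeger20}. For these sets, the first stubborn action is independent of its predecessors and can be swapped past them. This short argument needs an extra closure requirement, that actions which can disable an applicable member also belong to the set. By Example~\ref{ex:swap}, it does not prove the theorem for SAC.

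Winterer, Alkhazraji, Katz and Wehrle~\cite{Winterer17} dropped that requirement. Sievers and Wehrle~\cite{SW21} renamed the resulting sets compliant stubborn sets and showed that they differ from weak stubborn sets in Valmari's sense. Example~\ref{ex:swap} illustrates the same distinction. A compliant set contains every action whose precondition or effect conflicts with the effect of an applicable member. This implies C2. Hence Theorem~\ref{thm:sac} also covers compliant and strong stubborn sets with syntactic interference, when they are built from a landmark action set and from the achievers of one false precondition of each inapplicable member. We make no claim about the generalized, state-based definitions.

In the other direction, one could derive the safety of SAC from that of compliant sets. Add to $E$ each outside action that requires a fact conflicting with the effect of an applicable member. By C2, this fact is false in $s$ and all its achievers are already in $E$. So the enlarged set is compliant and has the same applicable actions. This reduction already makes both uses of C2 that occur in our proof, and it must still be followed by a correctness proof for compliant sets. In the direct argument, those two uses finish the proof.

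\section{Conclusions and Future Work}
\label{sec:conclusion}

We have proved that SAC, with its two rules applied jointly, computes a stubborn set and preserves a permutation of every plan of a SAS+ task. Beyond the classical exchange argument, the proof needs one observation: if the first stubborn action on a path assigns $x=v$, no earlier action mentions another value of $x$.

The argument relies on an action assigning the same facts wherever it is applied. Conditional effects and derived variables make the value of one variable depend on others, and we have not treated them. It would be useful to know which closure rules allow an equally short proof in those settings.

\end{document}
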